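# A Short Proof of the Estimation Sample Complexity of a Class of Nonlinear Continuous-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang and Lin proved that differentiation filtering followed by ridge regression estimates the parameter of an $m$th-order system with $\alpha$-Hölder features to mean absolute error $O(n^{-\alpha/(2m+3)})$, given $n$ samples with square-integrable noise. We give a short, self-contained proof. An orthogonal projection and the Cauchy–Schwarz inequality bound the estimation error, at every outcome, by a quadratic expression in the regression errors, so second moments suffice to bound its mean. The argument needs no pseudoinverse perturbation theorem, tail probability, or division into cases. It covers the original estimator and sharpens the original finite-sample bound.

## 1. Introduction

A differential equation that is linear in its coefficients becomes a linear regression once the derivatives of its solution are known. The damped pendulum $\ddot y=\theta_1\sin y+\theta_2\dot y$ is an example. When the derivatives come from noisy samples, the regressor matrix is random and may be nearly singular. A bound on the expected estimation error must account for those outcomes, however rare they are.

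Kuang and Lin (2024), cited below as [KL], obtained such a bound for a ridge estimator. Most of their proof goes into controlling the pseudoinverse of the random matrix. We show that this work can be avoided. Our Theorems 7 and 8 contain the results with the same numbers in the arXiv version of [KL]; the second is their main theorem.

## 2. Problem statement

Let $y:[0,T]\to\mathbb R$ have state $\xi=(y,\dot y,\dots,y^{(m-1)})$ and satisfy

$$
y^{(m)}(t)=\theta^\top\phi(\xi(t)), \tag{1}
$$

with $\phi:\mathbb R^m\to\mathbb R^p$ known and $\theta\in\mathbb R^p$ unknown. The data are

$$
z_j=y(jT/n)+w_j,\qquad w_j=w(jT/n),\qquad j=1,\dots,n.
$$

**Assumption 1.** For some $\alpha\in(0,1]$ and all $a,b\in\mathbb R^m$, $\|\phi(a)-\phi(b)\|\le C_\phi\|a-b\|^\alpha$.

**Assumption 2.** The derivatives $\dot y,\dots,y^{(m+1)}$ exist on $[0,T]$ and are bounded in absolute value by a constant $M$.

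**Assumption 3.** The $w_j$ have mean zero and are pairwise uncorrelated, and $\mathbb E\,w(t)^2\le V$ for all $t$.

**Assumption 4.** The $p$ components of $t\mapsto\phi(\xi(t))$ are linearly independent on $[0,T]$.

These ask no more than [KL] use:

- They assume that $y^{(m+1)}$ and $\mathbb E\,w(t)^2$ are Riemann integrable, which supplies $M$ and $V$. Appendix C.2 treats a weaker reading of that term.
- They use zero mean and zero correlation without listing them, in the proofs of their Lemmas 9 and 10. Some such condition is needed, since otherwise $w$ could be the difference of two trajectories.
- They need the noiseless regressor matrix to have full column rank, which implies Assumption 4. Without it, distinct parameters fit the same trajectory.

**Problem 5.** Under these assumptions, bound $\mathbb E\|\hat\theta-\theta\|$ at finite $n$ for the filtered ridge estimator $\hat\theta$, and deduce the rate $n^{-\alpha/(2m+3)}$.

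## 3. Related work

### 3.1 Pseudoinverse perturbation is *not* needed for Problem 5

The only earlier solution we know is that of [KL]. It expands $\hat\theta-\theta$ in terms of the difference $S$ between the noisy and noiseless pseudoinverses, and bounds $S$ by a theorem of Wedin (1973). Two moments of $S$ are then required. One is a high moment, used in Hölder's inequality. The other is the first moment, obtained by splitting the sample space into a head, a body, and a tail, with a layer-cake integral over the body. These steps occupy their Lemmas 12–17 and Theorem 18. We replace them with two displayed inequalities and one expectation.

### 3.2 Other direct estimators do *not* solve Problem 5

Kuang and Lin (2025a) prove rates in probability, assuming fourth moments of the noise and three bounded derivatives of $\phi$. Kuang and Lin (2025b) bound all moments of an instrumental variables estimator, assuming subgaussian noise and Lipschitz $\phi$; their Proposition 9 keeps the three-way split. Gugushvili and Klaassen (2012) and Dattner and Klaassen (2015) prove $\sqrt n$-consistency of other smoothing-based estimators. That is a statement in probability and does not bound the mean error.

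### 3.3 Deterministic error bounds supply the idea

The closest precedent for our argument is Ávila Pires and Szepesvári (2012, Lemma 3.2). For a linear system with matrix error $\delta$, they bound the true residual of a penalized estimator with penalty weight $\lambda$ at every outcome, losing a factor of order $1+\delta/\lambda$. Their penalty is an unsquared norm, and they leave the squared penalty for future work. Our Lemma 9 is a ridge counterpart of their lemma for consistent systems.

Error estimates of this general kind are also familiar in Tikhonov regularization with an inexact operator (Tautenhahn, 2008; Hohage and Werner, 2022). We claim the resulting proof of the theorem of [KL] as new, but not the underlying technique.

## 4. A projection-based approach

Let $\hat\Phi$ be the noisy regressor matrix and $\delta$ its error in operator norm. We measure $e=\hat\theta-\theta$ in the norm $(\|\hat\Phi e\|^2+\lambda^2\|e\|^2)^{1/2}$ that ridge regression itself uses.

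**Concerning fit:** least squares is an orthogonal projection. In this norm, $e$ is therefore no larger than the penalized residual of the true parameter, however ill-conditioned $\hat\Phi$ may be.

**Concerning conditioning:** passing from this norm to the noiseless regressor matrix costs a factor $(1+\delta^2/\lambda^2)^{1/2}$. The factor grows only linearly in $\delta$, and its second moment is bounded when $\lambda^2$ is at least of the order of $\mathbb E\,\delta^2$.

### 4.1 Contributions

**A short analysis of the regression step.** Multiplying these two estimates and taking the expectation proves the finite-sample bound. The result has no logarithmic or tail term and holds for every $\lambda>0$.

**A reduced analysis of the filter.** We use only polynomial reproduction and a bound on the weights, as is standard for local polynomial estimators (Tsybakov, 2009, Sec. 1.6; see also Kuang and Lin, 2025b). Averaged finite differences have both properties, so orthogonal polynomials are not needed. The filters of [KL] have both properties too (Appendix C.1).

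## 5. Preliminaries

Vectors carry the Euclidean norm and matrices the induced norm. For a matrix $A$, put $\sigma_{\min}(A)=\min_{\|a\|=1}\|Aa\|$. If $A$ has full column rank, then $A^\dagger=(A^\top A)^{-1}A^\top$ satisfies $A^\dagger A=I$, and $AA^\dagger$ is an orthogonal projection. We write $a_n\asymp b_n$ when $a_n/b_n$ lies between two positive constants.

## 6. Solution to Problem 5

### 6.1 Differentiation

Take $n'$ windows of length $N$, where $m+1\le N\le n$. Window $i$ holds $z_{n_i+1},\dots,z_{n_i+N}$, starts at $t_i=n_iT/n$, and has duration $h=NT/n$. Put $x_i^d=y^{(d)}(t_i)$ and $x_i=(x_i^0,\dots,x_i^m)$.

The windows are *evenly spaced* if, for some stride $s\in\{1,\dots,N\}$ that may depend on $n$,

$$
n_i=(i-1)s,\qquad n'=\lfloor (n-N)/s\rfloor+1 .
$$

In that case $n-N<n's\le n$. Stride $N$ gives disjoint windows and stride $1$ gives maximal overlap.

**Definition 6.** A *filter of gain $B$* is an array $c_j^d$, for $1\le j\le N$ and $0\le d\le m$, such that

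$$
|c_j^d|\le \frac BN
\qquad\text{and}\qquad
\sum_{j=1}^N c_j^d\,q(j/N)=q^{(d)}(0) \tag{2}
$$

for every polynomial $q$ of degree at most $d$. Its output is $\hat x_i^d=h^{-d}\sum_{j=1}^N c_j^d z_{n_i+j}$.

Write the mean squared errors as

$$
\eta^2=\frac1{n'}\sum_{i=1}^{n'}\mathbb E\|\hat x_i-x_i\|^2,
\qquad
\eta_m^2=\frac1{n'}\sum_{i=1}^{n'}\mathbb E|\hat x_i^m-x_i^m|^2\le\eta^2 .
$$

**Theorem 7.** *For every $N\ge m+1$ there is a filter of gain $2^m(2m+2)^{m+1}$. Every filter of gain $B$ satisfies*

$$
\eta^2\le B^2\sum_{d=0}^m\Big(M^2h^2+\frac{V}{Nh^{2d}}\Big). \tag{3}
$$

*In particular, if $B$ is fixed and $N\asymp n^{(2m+2)/(2m+3)}$, then*

$$
\eta^2\le\epsilon\, n^{-2/(2m+3)} \tag{4}
$$

*with $\epsilon$ independent of $n$.*

Appendix A contains the proof.

### 6.2 Regularized least squares

Let $\Phi,\hat\Phi\in\mathbb R^{n'\times p}$ have $i$th rows $\phi(x_i^0,\dots,x_i^{m-1})^\top$ and $\phi(\hat x_i^0,\dots,\hat x_i^{m-1})^\top$. Following [KL], for $\lambda>0$ set

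$$
R=\begin{pmatrix}0_{p\times p}\\ \Phi\end{pmatrix},\quad
\hat R=\begin{pmatrix}\lambda I_p\\ \hat\Phi\end{pmatrix},\quad
u=\begin{pmatrix}0_p\\ (x_i^m)_i\end{pmatrix},\quad
\hat u=\begin{pmatrix}0_p\\ (\hat x_i^m)_i\end{pmatrix}.
$$

Equation (1) gives $u=R\theta$. The matrix $\hat R$ always has full column rank, and the estimator is

$$
\hat\theta=\hat R^\dagger\hat u .
$$

Normalize by $\bar\sigma=\sigma_{\min}(\Phi)/\sqrt{n'}$ and $\bar\lambda=\lambda/\sqrt{n'}$.

**Theorem 8.**

*(a) Suppose $\bar\sigma>0$. For any derivative estimates with $\eta<\infty$ and any $\lambda>0$,*

$$
\mathbb E\|\hat\theta-\theta\|\le\frac{\Gamma\eta_m+\Gamma^2\|\theta\|}{\bar\lambda\,\bar\sigma},
\qquad
\Gamma=\big(\bar\lambda^2+C_\phi^2\eta^{2\alpha}\big)^{1/2}. \tag{5}
$$

*(b) Use filters of fixed gain with $N\asymp n^{(2m+2)/(2m+3)}$, and take $\bar\lambda\asymp n^{-\alpha/(2m+3)}$. If the windows are evenly spaced, or more generally if $\liminf_n\bar\sigma>0$, then $\lambda<\sigma_{\min}(\Phi)$ for all large $n$, and*

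$$
\mathbb E\|\hat\theta-\theta\|=O\big(n^{-\alpha/(2m+3)}\big).
$$

Appendix B contains the proof.

## 7. Theoretical example

The quadratic dependence on the regressor error reflects how ridge regression actually behaves. Consider a scalar regression with $\Phi=\theta=1$, an exact response, and $0<\lambda\le1/4$. Let $\hat\Phi=\lambda$ with probability $r\in[\lambda^2,1]$, and $\hat\Phi=1$ otherwise. Then $\mathbb E|\hat\Phi-\Phi|^2\le r$.

When $\hat\Phi=\lambda$, the estimate is $1/(2\lambda)$ and its error is at least $1/(4\lambda)$. Together with Lemma 9 below, this gives

$$
\frac r{4\lambda}\le\mathbb E|\hat\theta-\theta|\le\lambda+\frac r\lambda\le\frac{2r}\lambda .
$$

Here a nearly singular outcome dominates the risk, and the bound is accurate within a factor of eight without treating that outcome separately.

## 8. Conclusion

The theorem of [KL] follows from Taylor's theorem, an orthogonal projection, and the inequalities of Cauchy–Schwarz and Jensen. The error is bounded at each outcome by a quantity that second moments already control, which removes the need to study the distribution of a random pseudoinverse.

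## References

Ávila Pires, B. and Szepesvári, C. (2012). Statistical linear estimation with penalized estimators: an application to reinforcement learning. *International Conference on Machine Learning*. arXiv:1206.6444.

Dattner, I. and Klaassen, C.A.J. (2015). Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electronic Journal of Statistics*, 9. arXiv:1305.4126.

Gugushvili, S. and Klaassen, C.A.J. (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli*, 18. arXiv:1007.3880.

Hohage, T. and Werner, F. (2022). Error estimates for variational regularization of inverse problems with general noise models for data and operator. *Electronic Transactions on Numerical Analysis*, 57, 127–152.

[KL] Kuang, S. and Lin, X. (2024). Estimation sample complexity of a class of nonlinear continuous-time systems. *IFAC-PapersOnLine*, 58, 786–791. arXiv:2312.05382.

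Kuang, S. and Lin, X. (2025a). Debiasing continuous-time nonlinear autoregressions. arXiv:2504.05525.

Kuang, S. and Lin, X. (2025b). Instrumental variables system identification with $L^p$ consistency. arXiv:2511.09024.

Tautenhahn, U. (2008). Regularization of linear ill-posed problems with noisy right hand side and noisy operator. *Journal of Inverse and Ill-posed Problems*, 16. doi:10.1515/JIIP.2008.027.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*, 13, 217–232.

## Appendix A. Proof of Theorem 7

### A.1 Choice of filter coefficients

Let $K=\lfloor N/(m+1)\rfloor$, so that $N/K\le2m+2$. Put

$$
c^d_{l+kK}=\frac1K\Big(\frac NK\Big)^d(-1)^{d-k}\binom dk,
\qquad 1\le l\le K,\quad 0\le k\le d,
$$

and set the other coefficients to zero. Then $N|c_j^d|\le2^d(N/K)^{d+1}\le2^m(2m+2)^{m+1}$.

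The sum in (2) is an average of $K$ difference quotients of $q$, each of order $d$ and step $K/N$. When $\deg q\le d$, each equals the constant $q^{(d)}$. Thus (2) holds.

### A.2 Bias and variance

Take any filter of gain $B$. Let $q$ be the degree-$d$ Taylor polynomial of $\tau\mapsto y(t_i+h\tau)$ at $0$. Its error on $[0,1]$ is at most $Mh^{d+1}$, and $q^{(d)}(0)=h^dx_i^d$. By (2) and Assumption 3,

$$
|\mathbb E\,\hat x_i^d-x_i^d|
=h^{-d}\Big|\sum_{j=1}^N c_j^d\big[y(t_i+hj/N)-q(j/N)\big]\Big|\le BMh,
$$

$$
\operatorname{var}\hat x_i^d
\le\frac{B^2}{Nh^{2d}}\cdot\frac1N\sum_{j=1}^N\mathbb E\,w_{n_i+j}^2
\le\frac{B^2V}{Nh^{2d}}. \tag{6}
$$

Add squared bias and variance, sum over $d$, and average over $i$ to get (3).

If $N\asymp n^{(2m+2)/(2m+3)}$, then $h^2\asymp n^{-2/(2m+3)}$ and $Nh^{2d}\asymp n^{(2m+2-2d)/(2m+3)}$. Since $d\le m$, (4) follows. ∎

## Appendix B. Proof of Theorem 8

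### B.1 Error analysis

Put $v=\hat u-u$, $\delta=\|\hat\Phi-\Phi\|$, and $\gamma=(\lambda^2+\delta^2)^{1/2}$.

**Lemma 9.** *At every outcome,*

$$
\lambda\,\sigma_{\min}(\Phi)\,\|\hat\theta-\theta\|\le\gamma\|v\|+\gamma^2\|\theta\|.
$$

*Proof.* Let $e=\hat\theta-\theta=\hat R^\dagger(\hat u-\hat R\theta)$. The two blocks of $\hat R-R$ have norms $\lambda$ and $\delta$, so $\|\hat R-R\|\le\gamma$. Since $\hat R\hat R^\dagger$ is an orthogonal projection and $u=R\theta$,

$$
\|\hat Re\|\le\|\hat u-\hat R\theta\|=\|v-(\hat R-R)\theta\|\le\|v\|+\gamma\|\theta\|.
$$

By the triangle inequality and Cauchy–Schwarz in $\mathbb R^2$,

$$
\lambda\|\Phi e\|\le\lambda\|\hat\Phi e\|+\delta\cdot\lambda\|e\|
\le\gamma\big(\|\hat\Phi e\|^2+\lambda^2\|e\|^2\big)^{1/2}=\gamma\|\hat Re\|.
$$

Combine these with $\sigma_{\min}(\Phi)\|e\|\le\|\Phi e\|$. ∎

### B.2 The finite-sample bound

The operator norm is at most the Frobenius norm. Assumption 1 and Jensen's inequality for the concave map $a\mapsto a^\alpha$ therefore give

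$$
\frac{\mathbb E\,\delta^2}{n'}\le\frac{C_\phi^2}{n'}\sum_{i=1}^{n'}\mathbb E\|\hat x_i-x_i\|^{2\alpha}\le C_\phi^2\eta^{2\alpha}.
$$

Hence $\mathbb E\,\gamma^2\le n'\Gamma^2$. Also $\mathbb E\|v\|^2=n'\eta_m^2$, so Cauchy–Schwarz gives $\mathbb E(\gamma\|v\|)\le n'\Gamma\eta_m$. Take expectations in Lemma 9 and divide by $\lambda\sigma_{\min}(\Phi)=n'\bar\lambda\bar\sigma$. This proves (a).

### B.3 The rate

By (4) and $\alpha\le1$, both $\Gamma$ and $\eta_m$ are $O(\bar\lambda)$. If $\liminf\bar\sigma>0$, then the right side of (5) is $O(\bar\lambda)$, and $\bar\lambda<\bar\sigma$ for large $n$.

It remains to check $\liminf\bar\sigma>0$ for evenly spaced windows. The $t_i$ are then the left endpoints of a uniform partition of $[0,n'sT/n]$. Its mesh is at most $h$, its right end is within $h$ of $T$, and $h\to0$. Since $\phi\circ\xi$ is continuous,

$$
\frac1{n'}\Phi^\top\Phi\longrightarrow\frac1T\int_0^T\phi(\xi(t))\phi(\xi(t))^\top\,dt .
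$$

The limit is positive definite by Assumption 4, and $\bar\sigma^2$ tends to its least eigenvalue. This proves (b). ∎

## Appendix C. Comparison with the original statement

The proofs above do not use this appendix. It checks that they cover the particular choices made in [KL].

### C.1 The original filters

Let $\rho:[0,1]\to(0,\infty)$ be Riemann integrable, and put $\langle f,g\rangle_N=N^{-1}\sum_{j=1}^N(\rho fg)(j/N)$. Let $q_N$ be the degree-$d$ orthogonal polynomial for this inner product, scaled so that $\langle q_N,\tau^d\rangle_N=1$. In our notation, the filter [KL, (A.1)] is

$$
c_j^d=\frac{d!}N\,\rho(j/N)\,q_N(j/N).
$$

Orthogonality gives the identity in (2). The coefficient vector of $q_N$ is the last column of $H_N^{-1}$, where $H_N=(\langle\tau^k,\tau^l\rangle_N)_{k,l=0}^d$. These matrices converge to the positive definite moment matrix of $\rho$. Thus $\rho q_N$ is bounded on $[0,1]$ uniformly in $N$, and the filters have a fixed gain.

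### C.2 Unbounded noise variance

[KL] define Riemann integrability through equally spaced sums. Their bias estimate uses the supremum of $|y^{(m+1)}|$, so Assumption 2 is needed there on any reading. For the noise, however, the definition could be read as giving only $n^{-1}\sum_j\mathbb E\,w_j^2\le V$.

That is enough for evenly spaced windows. Each sample lies in at most $\lceil N/s\rceil\le2N/s$ windows, so for $N\le n/2$,

$$
\frac1{n'N}\sum_{i=1}^{n'}\sum_{j=1}^N\mathbb E\,w_{n_i+j}^2\le\frac{2nV}{n's}\le4V .
$$

For $N>n/2$, the left side is at most $nV/N\le2V$. Averaging the first inequality of (6) over $i$ gives (3) with $4V$ in place of $V$. The rest of the proof is unchanged.

### C.3 The original finite-sample bound

Put $\bar U=\|u\|/\sqrt{n'}$. Since $\|\theta\|\le\bar U/\bar\sigma$, the right side of (5) is at most

$$
\frac{\sqrt2\,\eta_m}{\bar\sigma}\max\Big(1,\frac{C_\phi\eta^\alpha}{\bar\lambda}\Big)
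+\frac{\bar U\bar\lambda}{\bar\sigma^2}
+\frac{C_\phi^2\bar U\eta^{2\alpha}}{\bar\lambda\bar\sigma^2}.
$$

In the range $\bar\lambda<\bar\sigma$ considered in [KL], these three terms are at most the fifth, second, and third terms of their Theorem 18, respectively. (We read the powers of $C_\phi$ there as they appear in their Lemmas 13 and 17, from which it is derived.) Their remaining terms are nonnegative, so (5) implies their finite-sample bound as well.
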